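# Resolution limits for model assessment with copula spectral densities: locating a misfit is harder than detecting it

Claude

*Autonomous unpublished manuscript*

**Abstract.** Plots of copula spectral densities are used to show at which quantile levels, and in which direction, a time series model fails. We determine how small a discrepancy can be read off in this way. Consider stationary processes with continuous marginals whose β-mixing coefficients are bounded by a positive, non-increasing, summable sequence $(\beta_h)$. At any frequency in $(0,\pi)$, the minimax error for the copula spectral density has exact order $r_n=\sum_{h\ge1}\min(\beta_h,n^{-1/2})$. This is $n^{-1/2}\log n$ for geometric decay and $n^{-(a-1)/(2a)}$ for decay $h^{-a}$. In both cases it is strictly slower than the rate available when the marginal distribution is known. For regular candidate models, including Gaussian ARMA and GARCH(1,1) models under mild conditions, no procedure can reliably find even the sign of a discrepancy that is a small multiple of $r_n$. Tests of a fixed candidate that use only a fixed grid of quantile levels cannot reliably detect such a discrepancy in a diagonal panel. For geometric and polynomial decay, a scan over neighbouring ranks detects discrepancies of strictly smaller order and locates them up to slightly more than $n^{-1/2}$ in the quantile level.

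## 1. Introduction

A diagnostic plot makes a stronger claim than a goodness-of-fit test. Besides saying that a model is wrong, it says where and in which direction. It is natural to ask whether the stronger claim requires more data.

We study this question for copula spectral densities, which go back to Hagemann [1] and Dette et al. [2]. Birr, Kley and Volgushev [3] turned them into a tool for model assessment. On a fixed grid of quantile levels, they compare a rank-based estimator with its parametric bootstrap distribution. A red or blue triangle marks each pair of levels at which the spectrum of the data appears larger or smaller than that of the model. Their theory calibrates these plots when the model is correct. It requires a bandwidth $b_n=o(n^{-1/(2k+1)})$ for some $k$, so the width $(nb_n)^{-1/2}$ of their typical regions exceeds $n^{-1/2}$ by a power of $n$. It leaves open how much finer the comparison could be made.

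The existing asymptotic theory suggests that the unknown marginal distribution plays no role here. Kley et al. [4] proved that, for the same bandwidths, replacing the marginal by ranks has a negligible effect. Van Hecke et al. [5] found that the Spearman spectrum has a limit law of the same form as the ordinary one. Goto et al. [6] showed that ranks change the limiting covariance of the integrated copula spectrum but, under a differentiability assumption, not its rate. For ordinary spectral densities, lower bounds were obtained by Samarov [7], Efromovich [8] and Pötscher [9], among others. We know of no published minimax lower bound for copula spectral densities.

In this paper we show that the unknown marginal determines the optimal rate. The cause is a *calm spell*: a rare, long period in which the series oscillates with tiny amplitude around some value. Spells that fill a fraction $n^{-1/2}$ of the time and last $H$ steps add about $Hn^{-1/2}$ to the copula spectrum at that value, and almost nothing at nearby values. Since a quantile level can only be located to within $n^{-1/2}$, the data do not reveal whether this contribution belongs to the level being plotted.

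Under geometric mixing, it follows that the accuracy obtained in [3, 4] can be improved to $n^{-1/2}\log n$ and no further. This limit is already reached in a one-parameter model that satisfies the model assumptions of [3]. Detection is possible at the smaller order $(\log n/n)^{1/2}$, but not from a fixed grid of levels. Under polynomial mixing the gap is a power of $n$. For decay $h^{-3}$, for instance, the two orders are $n^{-1/3}$ and at most $n^{-2/5}$.

The general tools in the proofs are known: Le Cam's two-point method (see [10]), the infinite-source Poisson model (see [11]), Rademacher–Menshov chaining (see [12] for its use under mixing), and a copying construction in the spirit of Kalikow [13].

Section 2 describes the problem and two procedures. Section 3 states the results. The proofs are collected in the supplement.

## 2. Description of the problem

### 2.1 Copula spectral densities and mixing classes

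Let $(X_t)_{t\in\mathbb Z}$ be strictly stationary with law $P$ and continuous marginal distribution function $F$, and put $U_t=F(X_t)$. For $u=(u_1,u_2)\in(0,1)^2$, the copula spectral density is
$$
f_u(\omega)=\frac1{2\pi}\sum_{h\in\mathbb Z}\gamma_h(u)e^{-ih\omega},\qquad \gamma_h(u)=\operatorname{Cov}\big(\mathbb I\{U_h\le u_1\},\mathbb I\{U_0\le u_2\}\big).
$$
We observe $X_1,\dots,X_n$. The total variation distance between the laws of this sample under $P$ and $P'$ is denoted by $\mathrm{TV}_n(P,P')$. On $\mathbb R^2$, $|\cdot|$ is the maximum norm.

The β-mixing coefficient at lag $h$ is the total variation distance between the joint law of $(X_t)_{t\le0}$ and $(X_t)_{t\ge h}$ and the product of their laws. Given an *envelope* $\beta=(\beta_h)_{h\ge1}$, let $\mathcal P(\beta)$ be the class of processes as above whose coefficient at lag $h$ is at most $\beta_h$ for every $h$. Define
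$$
r_n=\sum_{h\ge1}\min(\beta_h,n^{-1/2}).
$$
For the standard envelopes, the following table gives the order of $r_n$. It also defines a second rate $d_n=o(r_n)$ and a truncation lag $M_n$.

| Envelope | Order of $r_n$ | $d_n$ | $M_n$ |
|---|---|---|---|
| $\bar\beta\rho^h$, $0<\rho<1$ | $n^{-1/2}\log n$ | $(\log n/n)^{1/2}$ | $\lceil\log n/\log(1/\rho)\rceil$ |
| $\bar\beta h^{-a}$, $a>2$ | $n^{-(a-1)/(2a)}$ | $n^{-(a-1)/(2a-1)}$ | $\lceil n^{1/(2a-1)}\rceil$ |
| $\bar\beta h^{-a}$, $1<a\le2$ | $n^{-(a-1)/(2a)}$ | $n^{-(a-1)/(a+1)}\log^2n$ | $\lceil n^{1/(a+1)}\rceil$ |

Throughout we fix levels $\tau\in(0,1)^2$, a frequency $\omega\in(0,\pi)$ and an angle $\psi\in\{0,\pi/2\}$, with $\psi=0$ if $\tau_1=\tau_2$. Let $P^0$ be a candidate model with copula spectral density $f^0$. The *discrepancy* between $P$ and the candidate at levels $u$ is
$$
D_u(P)=\Re\big[e^{-i\psi}\{f_u(\omega)-f^0_u(\omega)\}\big].
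$$
Thus $\psi=0$ selects the real part and $\psi=\pi/2$ the imaginary part. A red triangle at $\tau$ in the plots of [3] is read as evidence that $D_\tau(P)>0$, and a blue one as evidence that $D_\tau(P)<0$.

### 2.2 An estimator and a scan over quantile levels

Let $\hat F$ be the empirical distribution function. For $x=(x_1,x_2)$ put
$$
\hat F_h(x)=\frac1n\sum_{t:\,1\le t,\,t+h\le n}\mathbb I\{X_{t+h}\le x_1,\ X_t\le x_2\},
$$
$$
\hat g_M(x;\omega)=\frac1{2\pi}\sum_{|h|\le M}\big\{\hat F_h(x)-\hat F(x_1)\hat F(x_2)\big\}e^{-ih\omega}.
$$
Let $\hat x_i$ be the largest observation with $\hat F(\hat x_i)\le\tau_i$, or $-\infty$ if there is none. Our estimator is
$$
\tilde f_\tau(\omega)=\hat g_M(\hat x;\omega),\qquad M=\#\{h\ge1:\beta_h>n^{-1/2}\}.
$$
Like the estimator in [3], it depends on the data only through the clipped series $\mathbb I\{\hat F(X_t)\le\tau_i\}$.

The second procedure uses all ranks near the levels of interest.

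> **Algorithm S (local scan).** The inputs are a tolerance $\delta_n$ and a constant $C_*$.
> 1. Form $\mathcal X_n=\{x\in\mathbb R^2:|\hat F(x_i)-\tau_i|\le\delta_n/2,\ i=1,2\}$.
> 2. Flag $\tau$ if $\Re[e^{-i\psi}\{\hat g_{M_n}(x;\omega)-f^0_\tau(\omega)\}]>C_*d_n$ for some $x\in\mathcal X_n$.

Negative discrepancies are flagged by reversing the sign.

## 3. Formal limits of graphical tools

We use the following assumptions.

**(M)** The envelope is positive, non-increasing and summable.

**(R)** There are a constant $L$ and stationary processes $Y^\mu$, $0\le\mu\le1/L$, with continuous marginals $G_\mu$ and $Y^0\sim P^0$, such that:

- (R1) The mixing coefficients of $Y^\mu$ are at most $\beta_h/2$.
- (R2) For every $n$, the Kullback–Leibler divergence of $(Y^\mu_1,\dots,Y_n^\mu)$ from $(Y^0_1,\dots,Y^0_n)$ is at most $Ln\mu^2$.
- (R3) $\mu/L\le G_\mu(x)-G_0(x)\le L\mu$ whenever $G_0(x)$ is within $1/L$ of $\tau_1$ or $\tau_2$.
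- (R4) The copula spectral density of $Y^\mu$ satisfies $|f^{Y^\mu}_u(\omega)-f^0_\tau(\omega)|\le L(\mu+|u-\tau|)$ for $|u-\tau|\le1/L$.

**Remark 3.1.** Under (M), $r_n\to0$ and $\sqrt n\,r_n\to\infty$. Assumption (R) concerns only the candidate. It says that its quantiles can be moved in a statistically regular way.

The model assumptions in [3] are called (C) and (LC). Assumption (C) bounds the joint cumulant of $p$ interval indicators at times $t_1,\dots,t_p$ by $K_p\rho_p^{\max|t_i-t_j|}$, with $\rho_p<1$. Assumption (LC) requires the lag-$h$ copulas to be Lipschitz in the parameter, uniformly in lag and level. For a geometric envelope, all members of $\mathcal P(\beta)$ satisfy (C) with common constants; see [4, Proposition 3.1] or Lemma 4.2 below.

**Example 3.1.** Conditions (R2)–(R4) hold, for all $\tau$ and $\omega$, in the following models:

- causal Gaussian ARMA models whose moving average polynomial has no root on the unit circle;
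- Gaussian GARCH(1,1) models $Y_t=\sigma_tZ_t$, $\sigma_{t+1}^2=\vartheta_0+\vartheta_1Y_t^2+\vartheta_2\sigma_t^2$, with $\vartheta_0>0$, $\vartheta_1,\vartheta_2\ge0$ and $\mathbb E\log(\vartheta_1Z_0^2+\vartheta_2)<0$.

For the same families, (R1) holds for the envelopes in the table once $\bar\beta$ is large enough and, in the geometric case, $\rho$ is close enough to one. Gaussian white noise satisfies (R) for every envelope.

The main result shows that below the order $r_n$ the colour of a triangle cannot be determined.

**Theorem 3.1.** *Let (M) and (R) hold. If $\tau_1=\tau_2$, assume also that $f^0_\tau(\omega)>0$. For every $\eta>0$ there is $c>0$ with the following property. For all large $n$ there are $P_n^+,P_n^-\in\mathcal P(\beta)$ with $\mathrm{TV}_n(P_n^+,P_n^-)\le\eta$ and*
$$
D_u(P_n^+)\ge c\,r_n,\qquad D_u(P_n^-)\le-c\,r_n\qquad\text{whenever }|u-\tau|\le c\,n^{-1/2}.
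$$

Suppose a procedure draws a correct red triangle with probability $p$ under $P_n^+$. Then it draws a wrong one with probability at least $p-\eta$ under $P_n^-$. This holds for every function of the data, so no choice of kernel, bandwidth or resampling scheme avoids it. The next result shows that $r_n$ is the exact order.

**Theorem 3.2.** *Under (M) there are $0<c<C<\infty$ such that, for all large $n$,*
$$
c\,r_n\le\inf_T\sup_{P\in\mathcal P(\beta)}\mathbb E|T-f_\tau(\omega)|\le\sup_{P\in\mathcal P(\beta)}\mathbb E\sup_{\lambda\in\mathbb R}|\tilde f_\tau(\lambda)-f_\tau(\lambda)|\le C\,r_n,
$$
*where the infimum is over all estimators $T$.*

In particular, estimating the whole curve uniformly over frequencies is no harder, in order of magnitude, than estimating one value. The lower bound also holds inside a single parametric model.

**Proposition 3.1.** *Let (M) hold and let $\tau=(1/2,1/2)$. There is a family $\{P^\theta:|\theta|\le1/4\}\subset\mathcal P(\beta)$, not depending on $n$, that satisfies (LC) and admits a $\sqrt n$-consistent estimator of $\theta$, and for which*
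$$
\liminf_{n\to\infty}\ r_n^{-1}\inf_T\max_{\theta\in\{0,\,1/(4\sqrt n)\}}\mathbb E_\theta|T-f^\theta_\tau(\omega)|>0 .
$$

We now turn to detection. Fix a finite grid $\mathcal G\subset(0,1)$. A *grid test* is a possibly randomized function of the indicators $\mathbb I\{\hat F(X_t)\le s\}$, $t\le n$, $s\in\mathcal G$. When the candidate is fixed rather than fitted, both algorithms of [3] are grid tests.

By Theorem 3.2, a grid test can detect a discrepancy at grid levels that is a large multiple of $r_n$. In a diagonal panel this order cannot be improved.

**Theorem 3.3.** *Let (M) and (R) hold, let $\tau_1=\tau_2\in\mathcal G$, and assume $f^0_\tau(0)>0$. For every $\eta>0$ there is $c>0$ with the following property. For all large $n$ there is $P_n\in\mathcal P(\beta)$ with $D_\tau(P_n)\ge c\,r_n$ against which every grid test of $P^0$ with level $\alpha$ has power at most $1/2+\alpha+\eta$.*

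The scan escapes both lower bounds. It uses more than a fixed grid, and it reports the location only up to $\delta_n$.

**Theorem 3.4.** *Let $\beta$ be one of the envelopes in the table. Assume $\sqrt n\,\delta_n\to\infty$ and $\delta_n\le(\log n/n)^{1/2}$. For every $\alpha\in(0,1)$ there is $C_1$ such that the following holds for all large $n$ and all $P\in\mathcal P(\beta)$.*

*(i) Write $F(x)=(F(x_1),F(x_2))$. With probability at least $1-\alpha$, the set $\mathcal X_n$ contains a point $x^*$ with $F(x^*)=\tau$, and every $x\in\mathcal X_n$ satisfies*
$$
|F(x)-\tau|\le\delta_n,\qquad|\hat g_{M_n}(x;\omega)-f_{F(x)}(\omega)|\le C_1d_n .
$$

*(ii) Assume (R) and take $C_*=C_1+L$. If $D_u(P)\le0$ for all $|u-\tau|\le\delta_n$, Algorithm S flags $\tau$ with probability at most $\alpha$. If $D_\tau(P)\ge2C_*d_n$, it flags $\tau$ with probability at least $1-\alpha$.*

Theorems 3.1 and 3.4 identify $n^{-1/2}$ as the critical tolerance in the quantile level. With a small multiple of it, the smallest discrepancy that can be reliably flagged has order $r_n$. With any tolerance of larger order, it has order at most $d_n$.

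If $F$ is known, then so is $x^*$, and $\hat g_{M_n}(x^*;\omega)$ has error $O_P(d_n)$. So for all envelopes in the table, not knowing the marginal strictly worsens the optimal rate. Under geometric mixing, the detection rate $d_n$ is itself optimal.

**Proposition 3.2.** *Let $\beta$ be geometric and $\psi=0$. Let $P^0$ be Gaussian white noise, or a GARCH model from Example 3.1 that satisfies (R1). For every $\eta>0$ there is $c>0$ such that, for all large $n$, some $P_n\in\mathcal P(\beta)$ has $\mathrm{TV}_n(P_n,P^0)\le\eta$ and $D_\tau(P_n)\ge c\,d_n$.*

**Remark 3.2.** The rate $r_n$ is a worst-case rate. If the true spectrum is Lipschitz in $u$ near $\tau$, Theorem 3.4(i) gives the error $O_P(d_n)$ at every scanned point. A diagnostic, however, cannot assume that the truth is as regular as the candidate. We do not claim that $d_n$ is optimal for polynomial envelopes. Our lower bounds do not cover $\omega\in\{0,\pi\}$, and our procedures use knowledge of the envelope.

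# Supplement

## 4. Proofs

Put $\beta_0=\max(1,\beta_1)$ and $\beta_{-h}=\beta_h$. Constants, including those in $O(\cdot)$, never depend on $n$ or on $P\in\mathcal P(\beta)$. We use Pinsker's inequality $\mathrm{TV}\le(\mathrm{KL}/2)^{1/2}$. We also use that the mixing coefficient of a pair of independent processes is at most the sum of their coefficients.

### 4.1 Proof of Example 3.1

Both models are geometrically β-mixing [14, 15]. The processes $Y^\mu$ below have coefficients no larger than those of $Y=Y^0$. This gives the claims about (R1).

*ARMA.* Take $Y_t^\mu=Y_t-\mu$, so that (R3) is immediate. The divergence in (R2) is $\mu^2\mathbf 1'\Gamma_n^{-1}\mathbf 1/2$, where $\Gamma_n$ is the covariance matrix of the sample. The eigenvalues of $\Gamma_n$ are bounded away from zero because the spectral density is, which gives (R2).

The copulas do not depend on $\mu$. Let $\varrho_h$ be the autocorrelations and $z_i=\Phi^{-1}(u_i)$. For $h\ne0$,
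$$
\partial\gamma_h/\partial u_1=\Phi\big((z_2-\varrho_hz_1)(1-\varrho_h^2)^{-1/2}\big)-\Phi(z_2)=O(|\varrho_h|),
$$
uniformly for $u$ near $\tau$, and likewise for $u_2$. Since $\gamma_0(u)=u_1\wedge u_2-u_1u_2$ is Lipschitz, (R4) follows.

*GARCH.* The signs of $Y$ are i.i.d., fair and independent of $(|Y_t|)$. Take $Y^\mu_t=s_t|Y_t|$ with new independent signs satisfying $\mathbb P(s_t=-1)=(1+\mu)/2$. The divergence is at most $n\mu^2$, and $G_\mu=G_0+\mu\min(G_0,1-G_0)$. This gives (R2) and (R3).

Put $c_h(x)=\operatorname{Cov}(\mathbb I\{Y_h\le x_1\},\mathbb I\{Y_0\le x_2\})$. For $h\neq0$, passing to $Y^\mu$ multiplies $c_h(x)$ by two factors of the form $1\pm\mu$. Moreover, $G_0$ has a positive continuous density. So (R4) follows once the gradient of $c_h$ decays geometrically in $h\ge1$, uniformly for bounded $x$. Negative lags are symmetric.

There are $s\in(0,1]$ and $\lambda\in(0,1)$ with $\mathbb E(\vartheta_1Z_0^2+\vartheta_2)^s\le\lambda$, and then $\mathbb E\sigma_0^{2s}<\infty$. A bounded Lipschitz function $\chi$ on $[\vartheta_0,\infty)$ is $s$-Hölder. Running the volatility recursion from $v$ and from a stationary value, with the same innovations, therefore gives
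$$
\big|\mathbb E[\chi(\sigma_h^2)\mid\sigma_1^2=v]-\mathbb E\chi(\sigma_h^2)\big|\le C\lambda^h(1+v^s).
$$
Let $\phi(\cdot\,;v)$ be the $\mathcal N(0,v)$ density. Then
$$
\partial_1c_h=\operatorname{Cov}\big(\phi(x_1;\sigma_h^2),\mathbb I\{Y_0\le x_2\}\big),
$$
$$
\partial_2c_h=\mathbb E\Big[\phi(x_2;\sigma_0^2)\big\{m_h(\vartheta_0+\vartheta_1x_2^2+\vartheta_2\sigma_0^2)-G_0(x_1)\big\}\Big],
$$
where $m_h(v)=\mathbb E[\Phi(x_1/\sigma_h)\mid\sigma_1^2=v]$. Taking $\chi(v)=\phi(x_1;v)$ and $\chi(v)=\Phi(x_1/\sqrt v)$ shows that both derivatives are $O(\lambda^h)$. ∎

### 4.2 Calm spells

Let $0<\varepsilon\le1/4$, and let $H:(0,\varepsilon)\to\{1,2,\dots\}$ satisfy $R=\int_0^\varepsilon H(y)\,dy<\infty$. A *spell system* is a Poisson process of points $(s,y)\in\mathbb Z\times(0,\varepsilon)$ with intensity $dy/H(y)$ for each $s$.

The point $(s,y)$ is a spell with *mark* $y$. It covers the times $s,\dots,s+H(y)-1$ and carries an independent phase, uniform on $[0,2\pi)$. Let $S_t$ indicate that $t$ is covered. In that case the *top spell* at $t$ is the covering spell with the smallest mark, and $\varphi_t$ denotes its phase. Put
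$$
\zeta_t(\psi)=S_t\operatorname{sgn}\cos(\varphi_t+\omega t+\psi).
$$
These processes are jointly stationary. Given all points $(s,y)$, the variable $\zeta_t(\psi)$ has mean zero.

The number of spells covering both $0$ and $h$ is Poisson with mean
$$
v_h=\int_0^\varepsilon\big(1-|h|/H(y)\big)_+\,dy.
$$
The sequence $v_h$ is non-increasing in $|h|$, with $v_0=\varepsilon$ and $\sum_hv_h=R$.

Let $p_h$ be the probability that $0$ and $h$ are covered and have the same top spell. This event requires a spell that covers both times. It occurs if there is exactly one such spell and no other spell covers either time. Hence
$$
e^{-2\varepsilon}v_h\le p_h\le v_h,\qquad\mathbb P(S_0=S_h=0)=e^{-2\varepsilon+v_h}.\tag{1}
$$
Integrating over the phases gives
$$
\mathbb E\,\zeta_h(\psi)\zeta_0(0)=p_h\kappa(h\omega+\psi),\qquad\kappa(x)=\tfrac2\pi\arcsin(\cos x).
$$
Define $\Lambda(\psi)=\sum_hp_h\kappa(h\omega+\psi)e^{-ih\omega}$.

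**Lemma 4.1.** *The following statements hold with $C$ depending only on $\omega$.*

*(a) The process that records $S_t$, $\zeta_t(\cdot)$, the mark of the top spell and any further independent label of that spell has mixing coefficients at most $2v_h$.*

*(b) $|\sum_h\operatorname{Cov}(S_h,S_0)e^{-ih\omega}|\le C\varepsilon$.*

*(c) $\Re[e^{-i\psi}\Lambda(\psi)]\ge R/(2\pi)-C\varepsilon$.*

**Proof.** (a) Only spells that cover both $0$ and $h$ affect both the times $\le0$ and the times $\ge h$. When computing the future, replace these spells by an independent copy. The new future is independent of the past and has the correct law. It differs from the original with probability at most $2v_h$.

(b) By (1), $\operatorname{Cov}(S_h,S_0)=e^{-2\varepsilon}(e^{v_h}-1)$. This is at most $\varepsilon$ and decreases to zero in $|h|$. Summation by parts gives the bound.

(c) We have $\kappa(x)\cos x\ge\frac2\pi\cos^2x$ and $p_h\ge v_h/2$. Therefore
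$$
\Re[e^{-i\psi}\Lambda(\psi)]=\sum_hp_h\kappa(h\omega+\psi)\cos(h\omega+\psi)\ge\frac1{2\pi}\sum_hv_h\{1+\cos(2h\omega+2\psi)\}.
$$
Since $0<2\omega<2\pi$, summation by parts bounds the oscillating sum by $C\varepsilon$. ∎

For $\varepsilon\le\min(1/4,\beta_1/8)$, the *standard system* has $H(y)=\#\{h\ge1:\beta_h>8y\}$. For this system $v_h\le\beta_h/8$, so its mixing coefficients are at most $\beta_h/4$. Moreover,
$$
R=R(\varepsilon)=\sum_{h\ge1}\min(\beta_h/8,\varepsilon).
$$
If $\varepsilon=c_0n^{-1/2}$ with a fixed $c_0\in(0,1/8]$, then
$$
c_0r_n\le R\le r_n,\qquad\varepsilon=o(R).\tag{2}
$$

### 4.3 Proof of Theorem 3.1

Interchanging the two levels conjugates the spectrum, so we may assume $\tau_1\le\tau_2$. Let $k\in\{1,2\}$ be the number of distinct levels. Take a standard system with $\varepsilon=c_0n^{-1/2}$, independent of the processes in (R), and put
$$
\bar\varepsilon=\mathbb P(S_0=1)\in[\varepsilon/2,\varepsilon],\qquad\mu_n=5L\varepsilon .
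$$

**Step 1: construction.** For $j=1,\dots,2k$, set $\mu(j)=\mu_n$ if $j$ is odd and $\mu(j)=0$ if $j$ is even. Choose $q_j$ with
$$
(1-\bar\varepsilon)G_{\mu(j)}(q_j)+\bar\varepsilon\,\frac{j-1/2}{2k}=\tau_{\lceil j/2\rceil}.\tag{3}
$$
Then $|G_{\mu(j)}(q_j)-\tau_{\lceil j/2\rceil}|\le2\varepsilon$. The lower bound in (R3) gives
$$
G_{\mu_n}(q_{2i})\ge\tau_i+3\varepsilon>G_{\mu_n}(q_{2i-1}).
$$
If $k=2$, the upper bound in (R3) gives $G_{\mu_n}(q_2)<G_{\mu_n}(q_3)$ for large $n$. Thus $q_1<\dots<q_{2k}$.

The increasing map $T(y)=y+\#\{j:q_j<y\}$ omits the intervals $(q_j+j-1,\,q_j+j]$, which we call *slots*. Assign a sign $z_{t,j}$ to slot $j$ as follows.

- If $k=2$, let $z_{t,1}=-\zeta_t(\psi)$, $z_{t,2}=\zeta_t(\psi)$ and $z_{t,3}=z_{t,4}=\zeta_t(0)$.
- If $k=1$, let $z_{t,2}=\zeta_t(0)$, and let the $z_{t,1}$ be independent fair signs.

Let $I_t$ be uniform on $\{1,\dots,2k\}$ and $V_t$ uniform on $(0,1)$, all independent. For a base process $Y$, define
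$$
X_t=\begin{cases}T(Y_t),&S_t=0,\\ q_j+j-1+\tfrac12V_t+\tfrac12\mathbb I\{z_{t,j}=-1\},&S_t=1,\ I_t=j.\end{cases}
$$
Let $P_n^+$ be the law of $X$ for $Y=Y^0$, and $P_n^-$ its law for $Y=Y^{\mu_n}$.

Both laws have continuous marginals and belong to $\mathcal P(\beta)$. They arise by applying the same random transformation to the two base processes. By (R2), $\mathrm{TV}_n(P_n^+,P_n^-)\le(Ln\mu_n^2)^{1/2}=5L^{3/2}c_0$, which is at most $\eta$ for small $c_0$.

**Step 2: the two spectra.** Let $|u-\tau|\le\varepsilon/32$. Put $j_i=2i$ under $P_n^+$ and $j_i=2i-1$ under $P_n^-$, except that $j_2=j_1$ if $k=1$.

Each slot carries the uniformly distributed mass $\bar\varepsilon/(2k)$. By (3), the $u_i$-quantile of $X$ is therefore $x_i=q_{j_i}+j_i-1+y_i$ for some $y_i\in[1/4,3/4]$. Let $u_i'=\mathbb P(Y_0\le q_{j_i})$, so that $|u'-\tau|\le2\varepsilon$.

Given the sign $z$, the position within a slot is at most $y$ with probability $y+z\min(y,1-y)$. Hence the conditional mean of $\mathbb I\{X_t\le x_i\}$, given $Y$ and the spells with their phases, is
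$$
u_i'+(1-S_t)\big(\mathbb I\{Y_t\le q_{j_i}\}-u_i'\big)+a_iS_t+w_iz_{t,j_i}.
$$
Here $|a_i|\le1$ and $w_i=\min(y_i,1-y_i)/(2k)\ge1/(8k)$. The last term is absent when $z_{t,j_i}$ is an independent fair sign.

The three random terms are mutually uncorrelated at all lags. At lags $h\ne0$, the indicators have the same covariance as their conditional means. At lag zero, both covariances equal $u_1'\wedge u_2'-u_1'u_2'+O(\varepsilon)$. Now sum over lags, using $\mathbb E(1-S_h)(1-S_0)=1+O(\varepsilon)$, the summability of $\beta$ and Lemma 4.1(b). This gives
$$
f^\pm_u(\omega)=f^Y_{u'}(\omega)+\sigma^\pm\frac{w_1w_2}{2\pi}\Lambda(\psi)+O(\varepsilon).\tag{4}
$$
Here $\sigma^+=1$, while $\sigma^-=-1$ if $k=2$ and $\sigma^-=0$ if $k=1$.

By (R4), $f^Y_{u'}(\omega)=f_u^0(\omega)+O(\varepsilon)$. If $k=2$, Lemma 4.1(c) yields
$$
\pm D_u(P_n^\pm)\ge R/(1024\pi^2)-C\varepsilon,
$$
and (2) completes the proof in this case.

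**Step 3: the diagonal case.** If $k=1$, the middle term of (4) is zero under $P_n^-$. Under $P_n^+$ it is at least $\Delta-C\varepsilon$, where $\Delta=R/(256\pi^2)$. It remains to lower both spectra by about $\Delta/2$.

Put $p=\Delta/\{2f^0_\tau(\omega)\}$, which tends to zero. Take a second, independent spell system with $p$ in place of $\varepsilon$ and a constant length $H_0$, chosen below. Label each of its spells with an independent draw from $G_\mu$. Let $\tilde Y_t^\mu$ be the label of the top spell if $t$ is covered, and $Y^\mu_t$ otherwise.

The marginal of $\tilde Y^\mu$ is still $G_\mu$. A sample uses at most $n$ labels, so (R2) holds with $2L$ in place of $L$. This suffices for the bound on $\mathrm{TV}_n$ in Step 1. The mixing coefficients of $\tilde Y^\mu$ are at most $\beta_h/2+2p\,\mathbb I\{h<H_0\}$, which is at most $3\beta_h/4$ for large $n$. Thus Step 1 and formula (4) remain valid with $\tilde Y^\mu$ as the base process.

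For the second system, $v_h=p(1-|h|/H_0)_+$. By (1), the indicator covariances of $\tilde Y^\mu$ and $Y^\mu$ are related by
$$
\tilde\gamma_h=e^{-2p+v_h}\gamma_h+p_h\gamma_0 .
$$
We have
$$
e^{-2p+v_h}=1-p-p\min(1,|h|/H_0)+O(p^2),\qquad p_h=v_h\{1+O(p)\},
$$
and $\sum_hv_he^{-ih\omega}=O(p/H_0)$ by the formula for the Fejér kernel. Consequently
$$
\big|f^{\tilde Y^\mu}_{u'}(\omega)-(1-p)f^{Y^\mu}_{u'}(\omega)\big|\le Cp\Big\{\sum_{h\ge1}\min(1,h/H_0)\beta_h+H_0^{-1}+pH_0\Big\}.
$$
Choose $H_0$ large and then $n$ large, so that the right side is at most $pf_\tau^0(\omega)/2=\Delta/4$. By (R4), the spectrum of the new base process then lies within $\Delta/4+C\varepsilon$ of $f^0_\tau(\omega)-\Delta/2$. Formula (4) gives $\pm D_u(P_n^\pm)\ge\Delta/4-C\varepsilon$, and (2) completes the proof. ∎

### 4.4 Proof of Theorem 3.2

For the lower bound, apply Theorem 3.1 to Gaussian white noise with $\eta=1/2$. The two values of $f_\tau(\omega)$ differ by at least $2cr_n$. The two risks of any estimator therefore add up to at least $2cr_n(1-\eta)$.

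For the upper bound we use the following lemma.

**Lemma 4.2.** *Let $P\in\mathcal P(\beta)$, and let $g$ be the largest gap between consecutive values among the times $t_1,\dots,t_p$. There is a signed measure $\nu$ on $[0,1]^p$ with*
$$
\nu(A_1\times\dots\times A_p)=\operatorname{cum}\big(\mathbb I\{U_{t_1}\in A_1\},\dots,\mathbb I\{U_{t_p}\in A_p\}\big).
$$
*Its total variation is at most $C_p\beta_g$. Its variation on $\{u:u_j\in E\}$ is at most $C_p\operatorname{Leb}(E)$.*

**Proof.** The formula for cumulants in terms of moments defines $\nu$ as a fixed linear combination of products of joint laws. Each product has uniform one-dimensional marginals, which gives the last claim and also covers $g=0$. For $g\ge1$, replace the variables after the largest gap by an independent copy. Each product then changes by at most $C_p\beta_g$ in total variation, and the cumulant measure becomes zero. ∎

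For an interval $A$, write $\xi_t(A)=\mathbb I\{U_t\in A\}-\operatorname{Leb}(A)$, and put $\gamma_h(A,B)=\mathbb E\,\xi_h(A)\xi_0(B)$. Then
$$
\begin{aligned}
&\operatorname{Cov}\big(\xi_h(A)\xi_0(B),\ \xi_{s+h'}(A)\xi_s(B)\big)\\
&\quad=\operatorname{cum}\big(\xi_h(A),\xi_0(B),\xi_{s+h'}(A),\xi_s(B)\big)\\
&\qquad+\gamma_{s+h'-h}(A,A)\gamma_s(B,B)+\gamma_{h-s}(A,B)\gamma_{s+h'}(A,B).
\end{aligned}\tag{5}
$$

Almost surely, $\mathbb I\{X_t\le x\}=\mathbb I\{U_t\le F(x)\}$ for all $t$ and $x$. With $u_i=F(x_i)$, $A=(0,u_1]$ and $B=(0,u_2]$, expanding the product gives
$$
\hat F_h(x)-\hat F(x_1)\hat F(x_2)=\frac1n\sum_{t=1}^n\xi_{t+h}(A)\xi_t(B)-\prod_{i=1}^2\{\hat F(x_i)-u_i\}+O(|h|/n).\tag{6}
$$
Let $\hat F_U$ be the empirical distribution function of $U_1,\dots,U_n$. Then $\operatorname{Var}\hat F_U(u)\le C/n$ for every $u$.

Take $h'=h$ in (5). The largest gap among the four times is at least $|s|/3$. By Lemma 4.2, the absolute values of the covariances have a sum over $s$ that is bounded uniformly in $h$. So the average in (6) has variance at most $C/n$. At the vector $x^*$ of true quantiles we obtain
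$$
\mathbb E\sup_\lambda|\hat g_M(x^*;\lambda)-f_\tau(\lambda)|\le C\Big(\frac M{\sqrt n}+\frac{M^2}n+\sum_{h>M}\beta_h\Big).
$$
The right side is $O(r_n)$, because $r_n=Mn^{-1/2}+\sum_{h>M}\beta_h$ and $M\le C\sqrt n$.

It remains to replace $x^*$ by $\hat x$. Let $N_i$ be the fraction of times $t\le n$ at which $\mathbb I\{\hat F(X_t)\le\tau_i\}\ne\mathbb I\{U_t\le\tau_i\}$. Suppose that $|\hat F_U(u)-u|<y$ at the two points $u=\tau_i\pm y$, truncated to $[0,1]$. Then the indicators can differ only if $\tau_i-y<U_t\le\tau_i+y$, and so $N_i\le4y$.

Chebyshev's inequality gives $\mathbb P(N_i>4y)\le C/(ny^2)$, hence $\mathbb EN_i\le Cn^{-1/2}$. Finally,
$$
\sup_\lambda|\hat g_M(\hat x;\lambda)-\hat g_M(x^*;\lambda)|\le CM(N_1+N_2),
$$
and the expectation of this is $O(r_n)$. ∎

### 4.5 Proof of Proposition 3.1

Take a standard system with the fixed value $\varepsilon=\min(1/4,\beta_1/8)$. If $S_t=1$, let $X_t^\theta$ be $\zeta_t(0)$ times the mark of the top spell. If $S_t=0$, let $X_t^\theta=s_t(1+V_t)$. Here the $V_t$ are uniform on $(0,1)$, the $s_t$ are signs with $\mathbb P(s_t=-1)=1/2+\theta$, and all are independent. These processes belong to $\mathcal P(\beta)$.

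We can couple $X^\theta$ and $X^{\theta'}$ so that they differ at a given time with probability at most $|\theta-\theta'|$. Since copulas are 1-Lipschitz in each argument, (LC) holds with constant 4. The estimator $e^\varepsilon\hat F(-1)-1/2$ is unbiased for $\theta$ and has variance $O(1/n)$. The divergence of a sample under $\theta$ from one under $0$ is at most $4n\theta^2$. Hence $\mathrm{TV}_n\le1/2$ for the two parameter values in the proposition.

For small $\theta>0$, the median of $X^\theta$ is $-x$, where $1-e^{-x}=2e^{-\varepsilon}\theta$. Thus $\theta\le x\le C\theta$. The spells with marks below $x$ form a standard system with parameter $x$, and we denote its quantities by primes. Given the spells and their phases, $\mathbb I\{X_t^\theta\le-x\}$ has conditional mean
$$
\tfrac12+\big\{\theta(1-S_t)-\tfrac12S_t'\big\}-\tfrac12\big\{\zeta_t(0)-\zeta_t'(0)\big\}.
$$
The two terms in braces are uncorrelated at all lags. The first has variance $O(\theta)$ and, by Lemma 4.1(b), spectral density $O(\theta)$ at $\omega$. The second has autocovariances $(p_h-p_h')\kappa(h\omega)$, because the top spell is the one with the smallest mark. The variance of the indicator itself is $1/4$ for every $\theta$.

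Comparing with $\theta=0$ and using Lemma 4.1(c), we find that the spectrum at $(\tau,\omega)$ decreases by
$$
\frac{\Lambda'(0)}{8\pi}+O(\theta)\ge\frac{R(x)}{16\pi^2}-C\theta .
$$
For $\theta=1/(4\sqrt n)$ we have $R(x)\ge r_n/8$ and $\theta=o(r_n)$. The two-point argument of Section 4.4 completes the proof. ∎

### 4.6 Proof of Theorem 3.3

Write $\tau$ also for the common level. Let $\tau'$ be the next larger grid point, or $1$ if there is none. Put $b=(\tau'-\tau)/3$ and $B=(\tau+b,\tau+2b]$.

In this proof, $U_t=G_0(Y_t^0)$, with empirical distribution function $\hat F_U$. Take an independent standard system with $\varepsilon=c_0n^{-1/2}$. Put $\bar\varepsilon=\mathbb P(S_0=1)$ and $q=\tau-\bar\varepsilon b/2$. Define $P_n$ as the law of
$$
X_t=\begin{cases}q+\tfrac12V_t+\tfrac12\mathbb I\{\zeta_t(0)=-1\},&S_t=1\text{ and }U_t\in B,\\ U_t+\mathbb I\{U_t>q\},&\text{otherwise,}\end{cases}
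$$
where the $V_t$ are independent and uniform on $(0,1)$. Then $P_n\in\mathcal P(\beta)$, and its $\tau$-quantile is $q+1/2$.

*The discrepancy.* With $J_t=\mathbb I\{U_t\in B\}$, we have
$$
\mathbb I\{X_t\le q+\tfrac12\}=\mathbb I\{U_t\le q\}+\tfrac12S_t(J_t-b)+\tfrac b2S_t+\tfrac12J_t\zeta_t(0).
$$
Each of the last two terms is uncorrelated with all the others. The four terms contribute as follows.

- The first has spectral density $f^0_\tau(\omega)+O(\varepsilon)$, by (R4).
- The autocovariances of the second, and its cross-covariances with the first, are $O(\varepsilon\beta_h)$.
- The third contributes $O(\varepsilon)$, by Lemma 4.1(b).
- The fourth has autocovariances $\frac14b^2p_h\kappa(h\omega)+O(\varepsilon\beta_h)$.

By Lemma 4.1(c) and (2), $D_\tau(P_n)\ge b^2R/(16\pi^2)-C\varepsilon\ge c\,r_n$.

*The power.* Consider the event $\mathcal E=\{\hat F_U(q)>\tau,\ \hat F_U(\tau+2b)\le\tau'\}$. Passing from $U$ to $X$ changes the rank of an observation only if $U_t\in(q,\tau+2b]$. On $\mathcal E$, the normalized ranks of these observations lie in $(\tau,\tau']$ both before and after the change. So all grid indicators of $X$ and $U$ agree on $\mathcal E$, and the power of a grid test is at most $\alpha+\mathbb P(\mathcal E^c)$.

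Bounded stationary sequences with summable mixing coefficients obey the central limit theorem [16, Theorem 18.5.4]. Thus $\sqrt n\{\hat F_U(\tau)-\tau\}$ converges in law to $\mathcal N(0,\sigma^2)$, where $\sigma^2=2\pi f^0_\tau(0)>0$. Also,
$$
\operatorname{Var}\{\hat F_U(\tau)-\hat F_U(q)\}\le Cn^{-1}\sum_{h\ge0}\min(\beta_h,\varepsilon)=o(1/n).
$$
The second condition in $\mathcal E$ holds with probability tending to one. Hence $\mathbb P(\mathcal E^c)\to\Phi\big(c_0b/(2\sigma)\big)$, which is less than $1/2+\eta$ for small $c_0$. ∎

### 4.7 Proof of Theorem 3.4

Write $M=M_n$ and $\delta=\delta_n$. For intervals $A,B$ define
$$
Q(A,B)=\frac1{2\pi n}\sum_{|h|\le M}e^{-ih\omega}\sum_{t=1}^n\xi_{t+h}(A)\xi_t(B),\qquad\bar Q=Q-\mathbb EQ .
$$
Both are additive in each argument. Put
$$
V(\varepsilon)=\sum_{g\ge0}\min(\beta_g,\varepsilon)\{M+\min(g,M)^2\}.
$$

**Step 1: a summed variance bound.** Let $\mathcal A$ and $\mathcal B$ be finite families of disjoint intervals, one of which has total length at most $\varepsilon$. We claim that
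$$
\sum_{A\in\mathcal A,\,B\in\mathcal B}\mathbb E|\bar Q(A,B)|^2\le CV(\varepsilon)/n.\tag{7}
$$
Each summand is at most $n^{-1}$ times the sum of the absolute values of (5) over $|h|,|h'|\le M$ and $s\in\mathbb Z$.

First consider the two products of covariances in (5). After summation over $A$ and $B$, Lemma 4.2 bounds each of them by $C\min(\beta_j,\varepsilon)\beta_{j'}$, where $j,j'$ are its two lags in a suitable order. For fixed $h$, these lags determine $(h',s)$. So the products contribute at most $CM\sum_g\min(\beta_g,\varepsilon)$.

Next consider the cumulants. The sets $A\times B\times A\times B$ are disjoint. By Lemma 4.2, the absolute cumulants sum over $A,B$ to at most $C\min(\beta_g,\varepsilon)$, where $g$ is the largest gap among $0,h,s,s+h'$.

There are at most $C(1+g)^2$ triples $(h,h',s)$ with largest gap $g$. If $g>M$, that gap must separate $\{0,h\}$ from $\{s,s+h'\}$, which leaves at most $2(2M+1)^2$ triples. This proves (7).

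**Step 2: chaining.** Let $K_i=(0,\tau_i-\delta]$. For $|u-\tau|\le\delta$ put $A_i=(\tau_i-\delta,u_i]$. Then
$$
\bar Q((0,u_1],(0,u_2])=\bar Q(K_1,K_2)+\bar Q(A_1,K_2)+\bar Q(K_1,A_2)+\bar Q(A_1,A_2).
$$
Subdivide $(\tau_i-\delta,\tau_i+\delta]$ dyadically to depth $\ell=\lceil3\log_2n\rceil$. If $u_i$ is a subdivision point, then $A_i$ is a disjoint union of at most one dyadic interval from each depth. Apply the Cauchy–Schwarz inequality over the depths, and then (7) at each depth or pair of depths. This gives
$$
\mathbb E\max_u|\bar Q((0,u_1],(0,u_2])|^2\le\frac Cn\big\{V(1)+(\ell+1)^4V(2\delta)\big\},\tag{8}
$$
where the maximum is over pairs of subdivision points.

For the first two envelopes in the table, use $V(\varepsilon)\le M\sum_g(1+g)\min(\beta_g,\varepsilon)$. This shows that $V(1)\le CM$ and $V(2\delta)\le CMn^{-c}$ for some $c>0$. For the third envelope, $V(2\delta)\le V(1)\le CM^{3-a}$. In every case (8) is $O(d_n^2)$.

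The bias $|\mathbb EQ((0,u_1],(0,u_2])-f_u(\omega)|$ is at most $\sum_{h>M}\beta_h=O(d_n)$.

**Step 3: between subdivision points.** The finest cells have length at most $n^{-3}$. Let $N$ be the largest number of the variables $U_t$, $1-M\le t\le n+M$, that fall in one such cell. Rounding $u$ to subdivision points changes $Q$ and $\mathbb EQ$ by at most $CM(N+1)/n$.

Split these times into blocks of length $m\le n$. Consider the event that a variable in a given block shares a cell with a variable at least $m$ steps before the start of that block. By comparison with an independent past, its probability is at most $\beta_m+Cmn^{-2}$. If none of these events occurs, then $N\le2m$. Hence
$$
\mathbb P(N>2m)\le C(n\beta_m/m+1/n).
$$
Uniformly over $\mathcal P(\beta)$, it follows that $N=O_P(\log n)$ for a geometric envelope and $N=O_P(n^{1/(a+1)})$ for a polynomial one.

In all three cases, $M(N+M)/n=O_P(d_n)$. For $a>2$ this uses $1/(a+1)\le(a-1)/(2a-1)$. Together with Step 2, we obtain
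$$
\sup_{|u-\tau|\le\delta}\big|Q((0,u_1],(0,u_2])-f_u(\omega)\big|=O_P(d_n),\tag{9}
$$
uniformly over $\mathcal P(\beta)$.

**Step 4: conclusion.** With probability at least $1-C/(n\delta^2)$, we have $|\hat F_U(s)-s|<\delta/2$ at all points $s\in\{\tau_i-\delta,\tau_i,\tau_i+\delta\}$, $i=1,2$. On this event, the vector $x^*$ of true quantiles belongs to $\mathcal X_n$. By monotonicity, every $x\in\mathcal X_n$ has $|F(x)-\tau|\le\delta$, and hence $|\hat F(x_i)-F(x_i)|\le2\delta$.

By (6), $\hat g_M(x;\omega)$ then differs from $Q((0,F(x_1)],(0,F(x_2)])$ by at most $C(M\delta^2+M^2/n)=O(d_n)$. Together with (9), this proves (i).

For (ii), work on the event in (i). Suppose $D_u(P)\le0$ for all $|u-\tau|\le\delta$. By (R4), every scanned value is at most $C_1d_n+L\delta\le C_*d_n$, so $\tau$ is not flagged. If instead $D_\tau(P)\ge2C_*d_n$, the value at $x^*$ is at least $(2C_*-C_1)d_n>C_*d_n$, so $\tau$ is flagged. ∎

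### 4.8 Proof of Proposition 3.2

Put $m=\lfloor\log n/(4\log(1/\rho))\rfloor$ and $\epsilon=\eta(nm)^{-1/2}$. Let $a_j=\epsilon\cos(j\omega)$ for $1\le j\le m$, and $a_j=0$ for $j>m$.

We construct signs $s_t$ by making independent choices at each time $t$. With probability $|a_j|$, set $s_t=\operatorname{sgn}(a_j)s_{t-j}$. With the remaining probability, draw a fresh fair sign. Since $\epsilon m\to0$, for large $n$ every chain of copies ends almost surely. This defines a centred stationary process with
$$
\mathbb E[s_t\mid s_{t-1},s_{t-2},\dots]=\sum_ja_js_{t-j}.
$$
Let $P_n$ be the law of $X_t=s_t|Y_t|$, where $Y\sim P^0$ is independent of the signs. Its marginal is $G_0$.

*Mixing.* A chain of copies from a time $\ge h$ to a time $\le0$ passes through $\{h,\dots,h+m-1\}$. From there it makes at least $\lceil h/m\rceil$ further steps. If there is no such chain, the signs from time $h$ on do not change when all choices up to time $0$ are resampled. So the mixing coefficient of the signs is at most
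$$
m(\epsilon m)^{\lceil h/m\rceil}\le(\epsilon m^2)^{\lceil h/m\rceil}.
$$
Since $\rho^m\ge n^{-1/4}$, we have $\epsilon m^2\le\min(1,\bar\beta/2)\rho^m$ for large $n$. The coefficient is then at most $\beta_h/2$, and $P_n\in\mathcal P(\beta)$.

*Distance.* The autocovariances $c_h=\mathbb Es_hs_0$ are summable and satisfy $c_h=\sum_ja_jc_{h-j}$ for $h\ge1$. For large $n$ this implies
$$
\sum_{h\ge1}|c_h|\le2\epsilon m,\qquad\sum_{h\ge1}|c_h-a_h|\le4(\epsilon m)^2 .
$$
A sign with mean $z$ has divergence at most $z^2$ from a fair sign. By the chain rule and convexity, the divergence of the sample from one under $P^0$ is at most
$$
n\,\mathbb E\Big(\sum_ja_js_{-j}\Big)^2\le n\sum_ja_j^2\sum_{h\in\mathbb Z}|c_h|\le2\eta^2 .
$$
Hence $\mathrm{TV}_n(P_n,P^0)\le\eta$.

*Discrepancy.* Let $x_i=G_0^{-1}(\tau_i)$. Almost surely, $\mathbb I\{X_t\le x_i\}$ equals a function of $|Y_t|$ minus $\frac12s_t\mathbb I\{|Y_t|>|x_i|\}$. Put $w_h=\mathbb P(|Y_h|>|x_1|,\,|Y_0|>|x_2|)$. Then $w_h=w_\infty+O(\beta_h)$ with $w_\infty>0$, and
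$$
D_\tau(P_n)=\frac1{8\pi}\sum_{h\ne0}c_hw_h\cos(h\omega)=\frac{w_\infty\epsilon}{4\pi}\sum_{h=1}^m\cos^2(h\omega)+O\big(\epsilon+(\epsilon m)^2\big).
$$
The right side is asymptotic to $w_\infty\epsilon m/(8\pi)$, which has exact order $(\log n/n)^{1/2}$. ∎
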